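# A short proof of the maximum principle for the linearized phonon transport equation, with the sharp constant on bounded frequency bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamba, Li and Nair reconstruct the phonon reflection coefficient of a solid interface from surface temperatures. Their model is the linearized phonon transport equation in a slab, with zero initial data and a mean free path independent of frequency. Their analysis rests on a maximum principle, $\|g\|_\infty\le C\|\phi\|_\infty$, which bounds the solution by the incoming data.

We derive this principle in a few lines from energy conservation and one explicit steady state. On every bounded frequency band the proof gives the best constant that is uniform in time and in the reflection coefficient. On an unbounded band the inequality is false, and the same proof gives a substitute for data with an integrable frequency envelope. For bounded bands we also justify the adjoint formula for the Fréchet derivative of the measurement and prove that this derivative is Lipschitz continuous.

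## 1. Introduction

At small scales, heat in a solid is described by a kinetic equation for phonons. Where two solids meet, a fraction $\eta(\omega)$ of the phonons of frequency $\omega$ is reflected. This fraction is not observed directly. It is inferred by heating the outer surface and recording the temperature there [8].

Gamba, Li and Nair [4] treat this inference as a least squares problem and solve it by stochastic gradient descent. Their central estimate is the maximum principle [4, Theorem 4.1]. They use it to obtain the Lipschitz continuity of the gradient [4, Proposition 4.3]. To prove it, they split the solution into ballistic and scattered parts and write Duhamel's formula for three kinds of backward trajectory. They then estimate two half-range moments, absorb the supremum of the temperature (which must be known to be finite), and substitute the result back.

In this article we replace all of these steps by one observation. If the incoming data depend only on frequency and the interface reflects perfectly, the equation has a steady solution in closed form. It is a convex combination of the incoming profile and the equilibrium of the same temperature. Energy conservation prevents any solution with smaller data from rising above it, and this is the maximum principle. The argument needs no representation formula and no prior pointwise bound, and it gives the optimal uniform constant.

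We should be precise about the range of frequencies. In [4] the moments are written over $(0,\infty)$, but a cutoff $\omega_{\max}$ appears in the derivation of the gradient and in the computations. Without a cutoff, the constant in the proof of [4, Theorem 4.1] is infinite. We show that the inequality holds if and only if the band is bounded, so this restriction cannot be removed. We make no claim about the convergence of stochastic gradient descent, for which [4] needs a further hypothesis.

Several ingredients are classical. Obtaining a comparison principle by integrating a positive part belongs to the $L^1$ theory of radiative transfer, see Mercier [10], Golse and Perthame [6] and Golse [5]. The underlying link between conservation, order and contraction is discussed by Crandall and Tartar [3]. The usual comparison function is an equilibrium, as in Golse and Pironneau [7, Section 5]. Here that choice gives a constant growing exponentially in $\omega_{\max}$, whereas the constant of [4] grows quadratically. What we add is the non-equilibrium steady state and its consequences. It exists because the mean free path is independent of frequency, the property behind the classical reduction for grey media [1]. The attenuation factor in its formula already occurs in [4].

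Among later works on this model, Li and Sun [9] prove uniqueness for the reconstruction of $\eta$. Chen, Gamba, Li and Wang [2] reconstruct the relaxation time and prove a Lipschitz estimate for that problem. Our proof has not been compared in detail with the auxiliary estimates of those two papers.

Section 2 fixes the model and the measurement. The maximum principle is proved in Section 3.1, and its sharpness in Section 3.2. Section 4 treats the Fréchet derivative. Appendix A supplies existence of solutions, which Section 3.1 does not use.

## 2. The model and the measurement

### 2.1. The linearized equation

Let the frequency band $\Omega\subset(0,\infty)$ be a nonempty open interval, and let $t_{\max}>0$. Set

$$
\langle f\rangle=\int_\Omega\int_{-1}^1 f\,d\mu\,d\omega,\qquad
g^*(\omega)=\frac{\omega^2e^\omega}{(e^\omega-1)^2}\in(0,1],\qquad
T[f]=\frac{\langle\omega f\rangle}{\langle\omega g^*\rangle}.
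$$

Here $T[f]$ is the temperature deviation, called $\Delta T$ in [4]. As in [4], the group velocity is $\omega$ and the relaxation time is $1/\omega$. The transport and collision operators are

$$
D=\partial_t+\mu\omega\,\partial_x,\qquad \mathcal Lf=\omega\big(g^*\,T[f]-f\big).
$$

By the definition of $T$, collisions conserve energy: $\langle\mathcal Lf\rangle=0$.

A reflection coefficient is a measurable function $\eta:\Omega\to[0,1]$. On $Q=(0,t_{\max})\times(0,1)\times(-1,1)\times\Omega$, the distribution $g(t,x,\mu,\omega)$ solves

$$
\begin{cases}
Dg=\mathcal Lg,\qquad g(t=0)=0,\\
g(x=0,\mu)=\phi(t,\mu,\omega), & \mu>0,\\
g(x=1,-\mu)=\eta\,g(x=1,\mu), & \mu>0.
\end{cases}\tag{2.1}
$$

Solutions are taken in the class $W$ of functions of finite energy. For $f\in W$ we require $(1+\omega)f\in L^1(Q)$ and $Df\in L^1(Q)$. Such a function is absolutely continuous along almost every characteristic line, which defines its traces. We also require the traces at fixed times to be integrable, and those at $x=0,1$ to be integrable with weight $|\mu|\omega$. On a bounded band, $W$ contains every bounded solution. Inequalities are meant almost everywhere, and they pass to traces.

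Write $f_+=\max(f,0)$. If $f\in W$, calculus along each line shows that $f_+\in W$ and $Df_+=\mathbf 1_{f>0}Df$. With Fubini's theorem it also gives the energy balance

$$
\Big[\int_0^1\langle f\rangle\,dx\Big]_{0}^{t}
+\int_0^t\Big[\langle\mu\omega f\rangle\Big]_{x=0}^{x=1}ds
=\int_0^t\!\!\int_0^1\langle Df\rangle\,dx\,ds .\tag{2.2}
$$

### 2.2. The measurement

Fix the incoming data $\phi$ and a test function $\psi(t)$, and let $g_\eta$ solve (2.1). One data point of the inverse problem is

$$
\mathcal M(\eta)=\Lambda g_\eta,\qquad\text{where}\quad \Lambda f=\int_0^{t_{\max}}\psi(t)\,T[f](t,x=0)\,dt .
$$

The loss in [4] is an average of squared mismatches of such measurements. Each descent step therefore uses the derivative of $\mathcal M$ in $\eta$.

## 3. Properties of the equation

### 3.1. Maximum principle

We first record what energy conservation says about a positive part.

**Lemma 3.1.** *Let $w\in W$ satisfy $Dw\le\mathcal Lw$ and $w(t=0)\le0$. Suppose that, for $\mu>0$,*

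$$
w(x=0,\mu)\le0,\qquad w(x=1,-\mu)\le\eta\,w(x=1,\mu).
$$

*Then $w\le0$.*

*Proof.* We have $Dw_+\le\mathbf 1_{w>0}\,\omega g^*T[w]-\omega w_+\le\mathcal Lw_+$, so $\langle Dw_+\rangle\le0$. The flux $\langle\mu\omega w_+\rangle$ is nonpositive at $x=0$, where $w_+$ vanishes for $\mu>0$. It is nonnegative at $x=1$, where $w_+(-\mu)\le w_+(\mu)$ for $\mu>0$. Hence (2.2) gives $\int_0^1\langle w_+\rangle\,dx\le0$ at every time. ∎

**Theorem 3.2 (Maximum principle).** *Let $g\in W$ solve (2.1). If $\Omega$ is bounded, then*

$$
\|g\|_\infty\le C\,\|\phi\|_\infty,\qquad C=\frac{\langle\omega\rangle}{\langle\omega g^*\rangle}\,\sup_\Omega g^* .\tag{3.1}
$$

*More generally, on any band, if $|\phi|\le\Phi(\omega)$ with $\int_\Omega(1+\omega)\Phi\,d\omega<\infty$, then*

$$
|g|\le\max\big\{\Phi,\;T[\Phi]\,g^*\big\},\qquad |T[g]|\le T[\Phi].\tag{3.2}
$$

*Proof.* Put $K=T[\Phi]$ and

$$
G=E\,\Phi+(1-E)\,Kg^*,\qquad
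E(x,\mu)=\begin{cases}e^{-x/\mu},&\mu>0,\\ e^{-(2-x)/|\mu|},&\mu<0.\end{cases}\tag{3.3}
$$

The profiles $\Phi$ and $Kg^*$ have the same integral against $\omega\,d\omega$, and $E$ does not depend on $\omega$. Therefore $T[G]=K$. Since $DE=-\omega E$,

$$
DG=-\omega E\,(\Phi-Kg^*)=\omega\,(Kg^*-G)=\mathcal LG .
$$

Moreover $G\in W$ is nonnegative, equals $\Phi$ at $x=0$ for $\mu>0$, and is even in $\mu$ at $x=1$. As $\eta\le1$, Lemma 3.1 applies to $\pm g-G$. Thus $|g|\le G$, which gives (3.2). For (3.1), take $\Phi=\|\phi\|_\infty$ and note that $C\ge1$. ∎

**Remark 3.3.** The constant $C$ is independent of $\phi$, $\eta$ and $t_{\max}$. For the band $(0.05,2)$ used in the computations of [4], it is about $1.17$. Applying Lemma 3.1 with the equilibrium $\|\phi\|_\infty\,g^*/\inf g^*$ in place of $G$ gives the constant $\sup g^*/\inf g^*$. This is the exponentially growing bound mentioned in the introduction.

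### 3.2. Sharpness

The proof of the maximum principle is complete. We now show that neither its constant nor its hypothesis on $\Omega$ can be improved. Here and in Section 4 we use

$$
\bar E(x):=\frac12\int_{-1}^1E\,d\mu\;\ge\;\kappa:=\int_0^1e^{-2/\mu}\,d\mu>0 .
$$

**Proposition 3.4.**

*(a) If $\Omega$ is bounded, $\eta=1$ and $\phi=1$, then $\|g\|_\infty\to C$ as $t_{\max}\to\infty$.*

*(b) If $\Omega$ is unbounded, then for every fixed $\eta$ and $t_{\max}$ there are solutions with $\|\phi\|_\infty=1$ and $\|g\|_\infty$ arbitrarily large.*

*Proof.* (a) By Appendix A, $g$ exists for all $t>0$. Let $m\le C$ be its essential supremum over all times. Take $G$ from (3.3) with $\Phi=1$, and set

$$
w=G-g\ge0,\qquad \chi(x,\mu)=1-E(x,-\mu).
$$

The product $\chi w$ vanishes at $x=0$ and is even in $\mu$ at $x=1$, so it has no boundary flux. Since $D\chi=-\omega(1-\chi)$,

$$
\langle D(\chi w)\rangle=\big\langle\chi\,\omega g^*T[w]-\omega w\big\rangle=-\bar E\,\langle\omega w\rangle .
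$$

Using (2.2) and $w\ge(G-m)_+$, we obtain

$$
\kappa\,t\int_0^1\langle\omega\,(G-m)_+\rangle\,dx\le\int_0^1\langle G\rangle\,dx\qquad\text{for all }t>0 .
$$

Hence $G\le m$. For $0<x<1$ we have $G\to T[1]\,g^*$ as $\mu\to0$, so $m\ge C$.

(b) Take $\phi=\mathbf 1_{n<\omega<2n}$ with $n$ large. Lemma 3.1 gives $g\ge0$, and so $Dg\ge-\omega g$. Integrating along characteristics from $x=0$ gives $g\ge e^{-2}$ for $t>2/n$, $\mu>1/2$ and $n<\omega<2n$. Thus $T[g]\ge c_0n^2$ throughout the slab for $t>2/n$, with $c_0>0$ independent of $n$.

Put $s=t_{\max}/2$. Wherever $t>s+2/n$ and $0<\mu\omega s<x$, we can integrate $Dg+\omega g=\omega g^*T[g]$ along the characteristic over $[t-s,t]$. This yields

$$
g\ge c_0n^2\,(1-e^{-\omega s})\,g^*(\omega),
$$

and the claim follows as $n\to\infty$. ∎

## 4. The Fréchet derivative and its Lipschitz continuity

Throughout this section $\Omega$ is bounded, $\phi\in L^\infty$ and $\psi\in L^1(0,t_{\max})$. In [4, Theorem 3.2] the gradient of $\mathcal M$ is computed formally as

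$$
\nabla\mathcal M(\eta)(\omega)=\frac1{\langle\omega g^*\rangle}\int_0^{t_{\max}}\!\!\int_{-1}^0\frac{\mu\omega}{g^*}\,h(t,1,\mu,\omega)\,g_\eta(t,1,-\mu,\omega)\,d\mu\,dt,\tag{4.1}
$$

where $h$ solves the adjoint problem

$$
\begin{cases}
Dh=-\mathcal Lh,\qquad h(t=t_{\max})=0,\\
h(x=0,\mu)=\psi g^*/\mu, & \mu<0,\\
h(x=1,\mu)=\eta\,h(x=1,-\mu), & \mu>0.
\end{cases}\tag{4.2}
$$

The substitution $(t,\mu)\mapsto(t_{\max}-t,-\mu)$ turns (4.2) into (2.1), with incoming data integrable against $\mu\omega$. By Appendix A there is a unique solution $h\in W$, so (4.1) defines an integrable function of $\omega$. The data are unbounded near $\mu=0$, however, so the maximum principle does not apply to $h$. We therefore estimate only forward solutions.

Let $R_\eta S$ be the solution of (2.1) with $\phi=0$ and with the interface condition replaced by

$$
g(x=1,-\mu)=\eta\,g(x=1,\mu)+S,\qquad\mu>0.\tag{4.3}
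$$

When $S$ is given on $Q$, its trace at $x=1$, $\mu>0$ is meant. We measure solutions by the seminorm

$$
\|f\|_\partial=\max\Big\{\|f(x=1)\|_{L^\infty(\mu>0)},\ \|T[f](x=0)\|_{\infty}\Big\}.
$$

Clearly $|\Lambda f|\le\|\psi\|_1\|f\|_\partial$. Theorem 3.2 gives $\|g_\eta\|_\partial\le B:=T[1]\,\|\phi\|_\infty$.

**Lemma 4.1.** *Let $\zeta\in L^\infty(\Omega)$ and $\|f\|_\partial<\infty$. Then $R_\eta(\zeta f)$ is bounded, and*

$$
\|R_\eta(\zeta f)\|_\partial\le c\,\|\zeta\|_2\,\|f\|_\partial,\qquad c=\frac{\|\omega\|_{L^2(\Omega)}}{\kappa\,\langle\omega g^*\rangle}.
$$

*Proof.* Set

$$
\Sigma=\|f\|_\partial\,|\zeta|\,\mathbf 1_{\mu<0},\qquad A=T[\Sigma]/\kappa,\qquad H=\Sigma+(1-E)Ag^*\ge0 .
$$

Then $T[H]=\kappa A+(1-\bar E)A\le A$ and $DH+\omega H=\omega\Sigma+\omega Ag^*$. Hence $DH\ge\mathcal LH$. At $x=1$ and for $\mu>0$ we have $H(-\mu)\ge H(\mu)+|\zeta f(\mu)|$. Lemma 3.1, applied to $\pm R_\eta(\zeta f)-H$, gives $|R_\eta(\zeta f)|\le H$. Finally $\|H\|_\partial\le A\le c\|\zeta\|_2\|f\|_\partial$ by the Cauchy–Schwarz inequality. ∎

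**Proposition 4.2.** *Let $\Omega$ be bounded, $\phi\in L^\infty$ and $\psi\in L^1$, and put $L=2c^2B\|\psi\|_1$. Then (4.1) belongs to $L^2(\Omega)$. For any reflection coefficients $\eta_1,\eta_2$, with $\delta=\eta_1-\eta_2$,*

$$
\Big|\mathcal M(\eta_1)-\mathcal M(\eta_2)-\int_\Omega\delta\,\nabla\mathcal M(\eta_2)\,d\omega\Big|\le\frac L2\,\|\delta\|_2^2,\tag{4.4}
$$

$$
\|\nabla\mathcal M(\eta_1)-\nabla\mathcal M(\eta_2)\|_2\le L\,\|\delta\|_2 .\tag{4.5}
$$

*Thus (4.1) is the Fréchet derivative of $\mathcal M$ relative to the set $\{0\le\eta\le1\}\subset L^2(\Omega)$, and it is Lipschitz continuous there.*

*Proof.* We start with the duality computation of [4], which can now be justified. Let $\zeta\in L^\infty(\Omega)$ and $u=R_\eta(\zeta g_\eta)$. The functions $u$, $Du$ and $1/g^*$ are bounded. Hence $uh/g^*\in W$, and

$$
\langle D(uh/g^*)\rangle=\langle\omega h\rangle\,T[u]-\langle\omega u\rangle\,T[h]=0 .
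$$

The product vanishes at $t=0$ and at $t=t_{\max}$. By (2.2), its time-integrated fluxes at the two walls agree. The flux at $x=0$ is $\langle\omega g^*\rangle\Lambda u$. At $x=1$ the two terms containing $\eta$ cancel, and only the source $\zeta g_\eta$ remains. Therefore

$$
\Lambda R_\eta(\zeta g_\eta)=\int_\Omega\zeta\,\nabla\mathcal M(\eta)\,d\omega .\tag{4.6}
$$

By Lemma 4.1 the left side is at most $cB\|\psi\|_1\|\zeta\|_2$ in absolute value, so $\nabla\mathcal M(\eta)\in L^2$.

Now write $g_k=g_{\eta_k}$, $R_k=R_{\eta_k}$ and $u_k=R_k(\zeta g_k)$. Subtracting the interface conditions and using uniqueness gives

$$
\begin{aligned}
g_1-g_2&=R_2(\delta g_1),\\
g_1-g_2-R_2(\delta g_2)&=R_2\big(\delta\,(g_1-g_2)\big),\\
u_1-u_2&=R_2(\delta u_1)+R_2\big(\zeta\,(g_1-g_2)\big).
\end{aligned}
$$

By Lemma 4.1, these three functions have seminorms at most $cB\|\delta\|_2$, $c^2B\|\delta\|_2^2$ and $2c^2B\|\delta\|_2\|\zeta\|_2$, respectively. Apply $\Lambda$ and use (4.6). The second line gives (4.4). The third gives (4.5) on taking the supremum over bounded $\zeta$ with $\|\zeta\|_2\le1$. ∎

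**Remark 4.3.** Since $\|\psi\|_1\le t_{\max}\|\psi\|_\infty$, estimate (4.5) gives [4, Proposition 4.3] on every bounded band. The constant $L$ depends on the length of the experiment only through the norms of $\phi$ and $\psi$.

## Appendix A. Existence and uniqueness

For completeness we include the standard expansion in the number of collisions.

**Proposition A.1.** *On any band, let $\phi$ and $S$ be integrable against $\mu\omega\,dt\,d\mu\,d\omega$ over $\mu>0$. Then (2.1), with the interface condition (4.3), has exactly one solution in $W$.*

*Proof.* Uniqueness follows by applying Lemma 3.1 to the difference of two solutions and to its negative.

For $q\in L^1(Q)$, solve $Df+\omega f=q$ with the given initial and boundary conditions by integrating along characteristics, first for $\mu>0$ and then for $\mu<0$. Integrate $D|f|+\omega|f|\le|q|$ over these two ranges in the same order. This shows that $f\in W$. It also bounds every norm in the definition of $W$ by a constant, depending only on $t_{\max}$, times the sum of the norms of $q$, $\phi$ and $S$.

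Let $f_0$ be this solution for $q=0$. Let $f_{n+1}$ be the solution for $q=\omega g^*T[f_n]$ and $\phi=S=0$. Put

$$
a_n(t)=\int_0^t\!\!\int_0^1\langle\omega|f_n|\rangle\,dx\,ds,\qquad b=\frac{\langle\omega^2g^*\rangle}{\langle\omega g^*\rangle}<\infty .
$$

The function $\omega f_{n+1}$ solves the same problem with the integrable source $\omega^2g^*T[f_n]$. The net outflow of $\omega|f_{n+1}|$ is nonnegative, so (2.2) gives $a_{n+1}'\le b\,a_n$. By induction,

$$
a_n(t)\le a_0(t_{\max})\,\frac{(bt)^n}{n!}.
$$

The source for $f_{n+1}$ has $L^1$ norm at most $a_n(t_{\max})$, and these numbers are summable. Hence $\sum_nf_n$ converges in all the norms defining $W$, and its sum is a solution. ∎

## References

[1] S. Chandrasekhar, *Radiative Transfer*, Clarendon Press, Oxford, 1950.

[2] P. Chen, I. M. Gamba, Q. Li and L. Wang, *Reconstruction of heat relaxation index in phonon transport equation*, arXiv:2502.19533, 2025.

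[3] M. G. Crandall and L. Tartar, *Some relations between nonexpansive and order preserving mappings*, Proc. Amer. Math. Soc., 78 (1980), pp. 385–390.

[4] I. M. Gamba, Q. Li and A. Nair, *Reconstructing the thermal phonon transmission coefficient at solid interfaces in the phonon transport equation*, SIAM J. Appl. Math., 82 (2022); arXiv:2011.13047.

[5] F. Golse, *The Milne problem for the radiative transfer equations (with frequency dependence)*, Trans. Amer. Math. Soc., 303 (1987), pp. 125–143.

[6] F. Golse and B. Perthame, *Generalized solutions of the radiative transfer equations in a singular case*, Comm. Math. Phys., 106 (1986), pp. 211–239.

[7] F. Golse and O. Pironneau, *Stratified radiative transfer for multidimensional fluids*, arXiv:2107.13857, 2021.

[8] C. Hua, X. Chen, N. K. Ravichandran and A. J. Minnich, *Experimental metrology to obtain thermal phonon transmission coefficients at solid interfaces*, Phys. Rev. B, 95 (2017), 205423.

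[9] Q. Li and W. Sun, *Unique reconstruction of the heat-reflection indices at solid interfaces*, SIAM J. Math. Anal., 54 (2022).

[10] B. Mercier, *Application of accretive operators theory to the radiative transfer equations*, SIAM J. Math. Anal., 18 (1987), pp. 393–408.
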